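# Confounder adjustment via marginal permutations in finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permuted score test of Barry, Niu, Katsevich and Lin has two guarantees. It controls type-I error in finite samples when the treatment is unconfounded, and approximately in large samples when the counts follow a negative binomial (NB) regression. We construct a test for which both guarantees hold in finite samples. Under confounding, it controls type-I error for every sample size, design matrix and nuisance coefficient, and for every distribution of multiplicative overdispersion. This covers NB regression with unknown dispersion and with zero inflation. The test runs in polynomial time. Under the NB model, it has the local power of the score test with known nuisance parameters whenever the maximal leverage $h$ satisfies $h\log n\to0$. For balanced designs, this allows $o(n/\log n)$ covariates. The condition is sharp: if $h\log n$ is only bounded by a small constant, there are designs on which no valid test has nontrivial worst-case local power.

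**Keywords**: differential expression, finite-sample inference, mixed Poisson regression, negative binomial regression, permutation test

Tests of differential expression ask whether a count depends on a treatment after adjustment for covariates such as batch, donor and sequencing depth. They usually rest on NB regression, whose $p$-values are reliable only if the dispersion is well estimated and the sample is large relative to the number of covariates.

Barry et al. (2025) showed that calibrating the NB score statistic by permuting the treatment gives two routes to error control. They called this property confounder adjustment via marginal permutations (CAMP). The first route needs no model and holds in finite samples, but it excludes confounding. The second allows confounding, but it is asymptotic and carries an excess error under dispersion misspecification. Ai and Niu (2026) removed the excess error by studentization. Their guarantee for generalized linear models (GLMs) under confounding is still asymptotic, with a fixed number of covariates.

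Our main claim is that the second route can also hold in finite samples, with no regularity conditions and no loss of local power. We propose the *symmetrized score test*, which rests on two observations. First, a count can be converted into a censored waiting time that follows a linear model. This yields an estimator of the nuisance coefficients whose error is exactly symmetric, up to an observable failure event. Second, the score statistic can be arranged so that its bias is an odd function of this error. The bias is then as likely to be negative as positive, however large it is.

Section 1 sets up the problem. Section 2 describes the test and states its validity (Theorem 1), its power (Theorem 2) and a matching impossibility result (Theorem 3). Section 3 covers related work, and Section 4 discusses limitations. Proofs are in the Appendix.

## 1 Background

### 1.1 Problem setup and mixed Poisson regression

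We observe i.i.d. triples $(X_i,Y_i,Z_i)$, $i=1,\dots,n$. Here $X_i\in\mathbb R$ is the treatment, $Y_i$ is a count, and $Z_i=(1,z_i)\in\mathbb R^p$ holds an intercept and the nuisance covariates. The null hypothesis is $X_i\perp\!\!\!\perp Y_i\mid Z_i$. We consider right-tailed tests; replacing $X$ by $-X$ gives the other tail.

The *mixed Poisson regression model* is
$$Y_i\mid X_i,Z_i,G_i\sim\mathrm{Poisson}\big(G_i\exp(\gamma X_i+\beta^\top Z_i)\big),\tag{1}$$
where the unobserved $G_i\ge0$ are i.i.d. and independent of $(X,Z)$. Their distribution is unknown and unrestricted, and it need not have a mean. A gamma distribution with mean one and variance $\phi$ gives NB regression with dispersion $\phi$; the case $\phi=0$ is Poisson regression. An atom at zero gives zero inflation. We write $\beta=(\beta_0,\beta_1)$, with intercept $\beta_0$, and $\mu_i=\exp(\beta^\top Z_i)$.

Let $\mathcal N$ be the set of null distributions and $\mathcal K$ the set of distributions with $X_i\perp\!\!\!\perp Z_i$. Let $\mathcal M\subset\mathcal N$ be the set of distributions satisfying (1) with $\gamma=0$.

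### 1.2 Shortcomings of existing guarantees

Theorem 1 of Barry et al. (2025) states that their test has level $\alpha$ on $\mathcal N\cap\mathcal K$. It also treats null NB regressions with fixed $p$, bounded covariates and further regularity conditions. There the limiting type-I error is $1-\Phi(z_{1-\alpha}\sigma_p/\sigma_s)$, where $\sigma_p$ and $\sigma_s$ are the limiting permutation and sampling standard deviations of the statistic. These generally differ when the working dispersion is wrong.

Ai and Niu (2026, Theorem 2) obtain the limit $\alpha$ whenever the conditional mean is correctly specified, again under regularity conditions and for fixed $p$. Neither result bounds the error under confounding at a given $n$. Letting $p$ grow is also a real obstacle, because plug-in estimation in nonlinear models generally incurs a non-negligible bias once $p$ reaches $\sqrt n$ (Lin et al., 2024).

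## 2 Symmetrized score test: method and theory

Let $\rho$ be the one-sided Huber loss
$$\rho(x)=\int_x^\infty\min\{\max(-y,0),3\}\,dy,\qquad\rho(\infty)=0.$$
It is convex, vanishes on $[0,\infty]$, and equals $x^2/2$ on $[-3,0]$.

The tuning parameters are positive integers $K,N,B$ with $2N(K+1)<n$, and real numbers $R\ge0$ and $s\in(0,1]$. They may depend on $Z$, but not on $X$ or $Y$.

**Algorithm 1 (The symmetrized score test).**

1. *Split.* Order the units uniformly at random. Group the first $2N(K+1)$ into consecutive pairs, and group these pairs into training folds $\mathcal F_0,\dots,\mathcal F_K$ of $N$ pairs each. The other $n_0$ units form the test fold $\mathcal T$. For a training unit $i$ with partner $i'$, put $D_i=(z_i-z_{i'})/2$.

2. *Estimate the slopes.* For each training unit, let $L_i$ be the logarithm of the minimum of $Y_i$ independent $\mathrm{Unif}(0,1)$ variables, with $L_i=\infty$ if $Y_i=0$. For $k=0,\dots,K$, compute
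$$b_k=\arg\min_b\sum_{i\in\mathcal F_k}\rho(L_i+D_i^\top b+R).\tag{2}$$
Call fold $k$ *certified* if (2) has a unique minimizer and $\max_{i\in\mathcal F_k}|D_i^\top b_k|\le R$.

3. *Estimate the weights.* Set
$$\hat\nu=\frac1{2N}\sum_{i\in\mathcal F_0}Y_ie^{-b_0^\top z_i},\qquad\hat\mu_i=\hat\nu e^{b_0^\top z_i},$$
$$\hat\phi=\Big(\frac1{2N}\sum_{i\in\mathcal F_0}\frac{Y_i(Y_i-1)}{\hat\mu_i^2}-1\Big)_+,\qquad\hat W_i=\frac{\hat\mu_i}{1+\hat\phi\hat\mu_i}.$$

4. *Transform the test counts.* For $k=1,\dots,K$ and $i,j\in\mathcal T$, set
$$t^k_{ij}=\frac{s\,e^{-b_k^\top(z_i-z_j)/2}}{\sqrt{\hat\mu_i\hat\mu_j}},\qquad V^k_{ij}=\frac{1-(1-t^k_{ij})^{Y_i}}s.$$
*Abort* and return $P=1$ if some fold is not certified, if $\hat\nu=0$, or if some $t^k_{ij}>1$.

5. *Form the scores.* Let $a$ be the residual vector from the $\hat W$-weighted least squares regression of $X$ on $Z$ over $\mathcal T$. Put $w_i=\hat W_ia_i/(\sum_{j\in\mathcal T}\hat W_ja_j^2)^{1/2}$, with $w=0$ if $a=0$. Set
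$$S_i^k=\frac1{n_0}\sum_{j\in\mathcal T}(w_i-w_j)(V^k_{ij}-1),\qquad T_k=\sum_{i\in\mathcal T}S_i^k,\qquad Q_k=\sum_{i\in\mathcal T}(S_i^k)^2.$$

6. *Calibrate by permutation.* Recompute $T_1$ after each of $B$ independent uniform permutations of $(X_i)_{i\in\mathcal T}$, obtaining $T_1^{(1)},\dots,T_1^{(B)}$. Set $P^{\rm perm}=(1+\#\{l:T_1^{(l)}\ge T_1\})/(B+1)$.

7. *Calibrate by symmetry.* Put $\eta=2\max_i|w_i|/s$. Set $P_k=1$ if $T_k\le\sqrt\eta$, and otherwise
$$P_k=1-\Phi\Big(\frac{T_k-\sqrt\eta}{\sqrt{Q_k}+\sqrt\eta}\Big)+3\sqrt\eta.\tag{3}$$
Set $P^{\rm sym}=2^{-K}+\max_{1\le k\le K}P_k$.

8. Return $P=\min\{1,\max(P^{\rm perm},P^{\rm sym})\}$.

The variable $V_{ij}^k$ is a bounded approximation to $Y_i/\mu_i$. Rearranging the double sum gives
$$T_k=\frac{a^\top\hat Wr^k}{\sqrt{a^\top\hat Wa}},\qquad r^k_i=\frac1{n_0}\sum_{j\in\mathcal T}(V^k_{ij}-V^k_{ji}).\tag{4}$$
Thus $T_k$ is an NB score statistic with modified residuals. Steps 1–4 do not involve $X$, so one fit serves all permutations, as in Barry et al. (2025). The additional work consists of $K+1$ convex quadratic programs and $O(Kn^2)$ evaluations in step 4.

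### 2.1 Finite-sample results

In both propositions, the data follow (1) with $\gamma=0$, and we condition on $(X,Z)$ and on the split.

**Proposition 1 (Symmetry of the estimation error).** *On a suitable probability space, there are random vectors $\delta_0^*,\dots,\delta_K^*$ with the following properties.*

1. *Each $\delta_k^*$ is a function of variables attached to fold $k$, and the variables attached to different folds are independent.*
2. *The vectors $\delta_k^*$ and $-\delta_k^*$ have the same distribution.*
3. *If fold $k$ is certified, then $b_k-\beta_1=\delta_k^*$.*

The vector $\delta_k^*$ is the error that (2) would make if the waiting times behind the zero counts were observed. Certification checks that these missing values could not have changed the estimate.

**Proposition 2 (Oddness of the bias).** *Suppose that fold $0$ is certified and $\hat\nu>0$. There is an odd function $m:\mathbb R^{p-1}\to\mathbb R$, depending on the responses only through fold $0$, such that whenever the algorithm does not abort,*
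$$\mathbb E[T_k\mid\text{training folds}]=m(b_k-\beta_1),\qquad k=1,\dots,K.$$

The function $m$ is unknown, and we never estimate it. It is enough that, with probability at least $1-2^{-K}$, one of $m(\delta_1^*),\dots,m(\delta_K^*)$ is nonpositive.

### 2.2 CAMP in finite samples

**Theorem 1 (Finite-sample CAMP).** *For all $n$ and $p$, all tuning parameters and all $\alpha\in(0,1)$,*
$$\sup_{\mathcal L\in(\mathcal N\cap\mathcal K)\cup\mathcal M}\mathbb P_{\mathcal L}(P\le\alpha)\le\alpha.$$
*On $\mathcal M$, the bound also holds conditionally on every value of the design $(X,Z)$.*

Validity is useful only if the test has power. To study power, we treat $(X,Z)$ as fixed and allow the design, $p$, $\beta$ and $\phi$ to vary with $n$. Let
$$h=\max_iZ_i^\top(Z^\top Z)^{-1}Z_i$$
be the maximal leverage, and let $M$ be a constant that the test need not know.

**Assumption 1 (Small leverage).** $Z$ has full column rank and $h\log n\to0$.

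**Assumption 2 (Nondegenerate treatment).** $n^{-1}\sum_iX_i^4\le M$ and $\min_\theta n^{-1}\sum_i(X_i-Z_i^\top\theta)^2\ge1/M$.

**Assumption 3 (NB model).** The counts follow an NB regression with $0\le\phi\le M$ and $\max_i|\beta^\top Z_i|\le M$.

Put $W_i=\mu_i/(1+\phi\mu_i)$. Let $a^0$ be the residual from the $W$-weighted regression of $X$ on $Z$ over all $n$ units. The efficient information and the oracle score statistic are
$$\mathcal I_n=\sum_iW_i(a_i^0)^2,\qquad T^0=\frac1{\sqrt{\mathcal I_n}}\sum_ia_i^0\,\frac{Y_i-\mu_i}{1+\phi\mu_i}.$$
We use any tuning with
$$K\to\infty,\quad K^{25}h\log n\le1,\quad N=\lfloor n/(8K^2)\rfloor,\quad R=\log K,\quad s=K^{-6},\quad B\to\infty.\tag{5}$$
For example, $K=\lfloor(h\log n)^{-1/25}\rfloor$ can be computed from $Z$.

**Theorem 2 (Oracle power).** *Suppose that Assumptions 1–3 and (5) hold, and fix $\alpha\in(0,1/2)$.*

*(a) If $\gamma=0$, the tests $\mathbb 1(P\le\alpha)$ and $\mathbb 1(T^0>z_{1-\alpha})$ agree with probability tending to one. In particular, $\mathbb P(P\le\alpha)\to\alpha$.*

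*(b) Let $\gamma_n=\tau/\sqrt{\mathcal I_n}$ for a fixed $\tau>0$. If the log means are $\beta^\top Z_i+\gamma_nX_i$, or $\beta^\top Z_i+\gamma_na_i^0$, then*
$$\mathbb P(P\le\alpha)\to1-\Phi(z_{1-\alpha}-\tau).$$
*Both alternatives are NB regressions with treatment coefficient $\gamma_n$. Against the second, no level-$\alpha$ test has greater limiting power.*

In the i.i.d. setting of Barry et al. (2025), $h=O(1/n)$ almost surely. Assumptions 1–3 then hold almost surely for large $n$, provided $X_i$ is not a linear function of $Z_i$, which their $\sigma_s$ also requires. Theorems 1 and 2 therefore replace their approximate limiting bound by level $\alpha$ at every $n$, with limit exactly $\alpha$. More generally, if $h=O(p/n)$, Assumption 1 reads $p=o(n/\log n)$. No sparsity or distributional assumption on the covariates is needed.

The logarithm in Assumption 1 cannot be removed by any method.

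**Theorem 3 (Sharpness of the leverage condition).** *Fix $\kappa>0$, $\vartheta\in(0,1/4]$ and a known dispersion $\phi\ge0$. There are a constant $M$ and a sequence of designs with $n\to\infty$, binary treatment and $h\log n\le\kappa$, satisfying Assumption 2, with the following property. For all $|\gamma_n|\le n^{-\vartheta}$ and all tests $\psi_n$,*
$$\inf_\beta\mathbb E_{\gamma_n,\beta}[\psi_n]\le\sup_\beta\mathbb E_{0,\beta}[\psi_n]+o(1).$$
*The expectations refer to NB regression with dispersion $\phi$, and $\beta$ ranges over $\{\max_i|\beta^\top Z_i|\le M\}$.*

The designs in Theorem 3 have donors nested within treatment arms, with on the order of $\log n$ replicates per donor. The theorem applies even to tests that are only asymptotically valid, uniformly in $\beta$. In the worst case over designs of given leverage, finite-sample validity and unknown overdispersion therefore do not move the threshold for oracle power.

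### 2.3 Conceptual comparison to existing methods

| | Barry et al. (2025) | Ai and Niu (2026), GLM test | Algorithm 1 |
|---|---|---|---|
| Level without confounding | finite-sample | finite-sample | finite-sample |
| Level with confounding | asymptotic, with excess error | asymptotic | finite-sample |
| Model under confounding | NB, regularity conditions | correct mean, regularity conditions | model (1) only |
| Covariates under confounding | fixed $p$ | fixed $p$ | any $p$; oracle power if $h\log n\to0$ |

The asymptotic guarantee of Ai and Niu requires only a correct mean, and no useful finite-sample guarantee is possible in that generality. This follows from the argument of Bahadur and Savage (1956). Fix a design and an NB alternative. With probability $\epsilon/n$, replace each count by a Poisson variable, chosen so that all $n$ overall means equal one large constant. The result has a null log-linear mean and is within total variation distance $\epsilon$ of the alternative. A valid test therefore has power at most $\alpha$.

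For fixed $p$, the guarantees can be combined by adding the $p$-value of Ai and Niu to the maximum in step 8. This preserves Theorem 1 and inherits their asymptotic error control. Under NB regression with their conditions and a consistent dispersion estimate, their Theorem 2 shows that their test is also asymptotically equivalent to the oracle test. The combination then loses no local power.

## 3 Additional related literature

**Finite-sample tests for regression coefficients.** Lei and Bickel (2021), Wen, Wang and Wang (2022) and Guan (2024) give valid tests for linear models with exchangeable errors. Barry et al. (2025) left open whether such techniques extend to GLMs. Model (1) is a count analogue with i.i.d. multiplicative errors, and Theorem 1 gives the corresponding guarantee by a different construction. Maximizing a $p$-value over nuisance parameters (Berger and Boos, 1994) and universal inference (Wasserman, Ramdas and Balakrishnan, 2020) also give validity in principle. Here they would require optimization over $\beta$ and the distribution of $G_i$, and we know of no result like Theorem 2 for them.

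**Robust and high-dimensional inference.** DiCiccio and Romano (2017) developed the studentized permutation theory behind CAMP. Hemerik, Goeman and Finos (2020) give asymptotically valid sign-flip score tests for GLMs. In growing dimension, the jackknife gives asymptotic normality of Z-estimators up to about $p=n^{2/3}$ (Lin et al., 2024). Higher-order corrections are studied by Bonhomme et al. (2026) and by Chang and Kuchibhotla (2026), who reach $p\log^2n=o(n)$ for linear projection parameters. These methods make the bias small under regularity conditions, whereas Algorithm 1 controls its sign without them.

**Sources of the ingredients.** Frühwirth-Schnatter and Wagner (2006) used latent arrival times to linearize Poisson regression for Bayesian computation. Restoring pairwise symmetry in censored regression is due to Honoré (1992) and Honoré and Powell (1994). The role of symmetric errors in removing the bias of high-dimensional M-estimators goes back to Huber (1973). Lei, Bickel and El Karoui (2018) analyzed such estimators as functions of Gaussian variables.

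The $2^{-K}$ argument is that of the HulC (Kuchibhotla, Balakrishnan and Wasserman, 2024). Romano and Wolf (2000) showed that inference on a bounded mean can be both valid in finite samples and asymptotically efficient. Step 8 is the intersection–union principle (Berger, 1982). Theorem 3 uses moment matching for Poisson mixtures, as in Wu and Yang (2016).

## 4 Discussion

Both parts of CAMP can hold in finite samples, and the second can allow arbitrary multiplicative overdispersion. Under the NB model, this costs no local power, up to a leverage threshold that no test can improve.

The method has limitations. It is randomized, and the margin in (3) is conservative. The tuning (5) was chosen to simplify the proof and becomes effective only at very large $n$, so we make no claim about power in small samples. Theorem 1 allows any tuning, which leaves room for practical improvement. Finally, model (1) requires the distribution of $G_i$ to be the same for all units. It does not cover dispersion that varies with the treatment or covariates.

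---

**Organization of Appendix.** Section A fixes notation, and Section B collects general lemmas. Section C proves lemmas for the NB model, which are used only for Theorem 2. Section D proves Propositions 1 and 2. Sections E, F and G prove Theorems 1, 2 and 3.

## A Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $V_i=Y_i/\mu_i$. "With high probability" means with probability tending to one.

Under (1) with $\gamma=0$ and a fixed design, we realize the data as follows. Independently for each unit, draw $G_i$ and then a Poisson process of rate $G_i\mu_i$ on $[0,\infty)$. Let $Y_i$ be its number of points in $[0,1]$, and let $L_i^*\in(-\infty,\infty]$ be the logarithm of its first point. Then $L_i^*=\log(E_i/G_i)-\log\mu_i$, where the $E_i$ are standard exponential and independent of the $G_i$.

Given $Y_i$, the points in $[0,1]$ are i.i.d. uniform. We may therefore take
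$$L_i=L_i^*\ \text{ if }L_i^*\le0,\qquad L_i=\infty\ \text{ otherwise},$$
without changing the joint distribution of the quantities in Algorithm 1.

For a training unit $i$ with partner $i'$, define
$$\varepsilon_i=L_i^*+D_i^\top\beta_1+R=\log(E_i/G_i)-\tfrac12\log(\mu_i\mu_{i'})+R.\tag{6}$$
Given the split, the $\varepsilon_i$ are independent, and *partners have the same distribution*. Replacing $L_i$ by $L_i^*$ in (2) and writing $b=\beta_1+\delta$ gives the uncensored objective
$$\Lambda_k^*(\delta)=\sum_{i\in\mathcal F_k}\rho(\varepsilon_i+D_i^\top\delta).$$
Let $\Lambda_k(\delta)$ denote the observed objective in (2). The two differ only through units with $L_i^*>0$. Since $\rho\ge0$ and $\rho$ vanishes on $[0,\infty]$,
$$\Lambda_k(\delta)\le\Lambda_k^*(\delta),\quad\text{with equality if }\max_{i\in\mathcal F_k}|D_i^\top(\beta_1+\delta)|\le R.\tag{7}$$
Finally, for a vector indexed by a fold, $\sigma$ denotes the map that exchanges the coordinates of all partners.

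## B General lemmas

**Lemma 1 (Matrix Freedman inequality; Tropp, 2011).** *Let $A_j$ be an adapted sequence of symmetric matrices of dimension at most $p$, with $0\preceq A_j\preceq hI$ and $\sum_j\mathbb E_{j-1}A_j\preceq I$. For $0<x\le1$,*
$$\mathbb P\Big(\Big\|\sum_j(A_j-\mathbb E_{j-1}A_j)\Big\|\ge x\Big)\le2p\,e^{-x^2/(3h)}.$$

This is Tropp's inequality with the increments and the predictable variation both bounded in norm by $h$.

**Lemma 2 (Gaussian concentration; Boucheron, Lugosi and Massart, 2013).** *If $\zeta$ is a standard Gaussian vector and $f$ is $\ell$-Lipschitz, then $\mathrm{Var}f(\zeta)\le\ell^2$ and $\mathbb P(|f(\zeta)-\mathbb Ef(\zeta)|>x)\le2e^{-x^2/(2\ell^2)}$.*

**Lemma 3 (Permuted sums).** *Let $x,y\in\mathbb R^n$ each sum to zero, and let $\pi$ be a uniform permutation. Then $\sum_ix_{\pi(i)}y_i$ has mean zero and variance $v=\|x\|^2\|y\|^2/(n-1)$. If $v>0$, its Kolmogorov distance from $N(0,v)$ is at most an absolute constant times $\sum_i|x_i|^3\sum_i|y_i|^3/(nv^{3/2})$ (Bolthausen, 1984).*

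**Lemma 4 (A $p$-value for bounded sums).** *Let $S_i$ be independent, with $|S_i|\le\eta$ and $\sum_i\mathbb ES_i\le0$. Define $P'$ from $T=\sum_iS_i$ and $Q=\sum_iS_i^2$ by the rule for $P_k$ in step 7. Then $\mathbb P(P'\le x)\le x$ for all $x\in[0,1)$.*

*Proof.* We may assume $3\sqrt\eta\le x$ and $\mathbb EQ>0$, since otherwise the probability is zero. Let $v=\mathrm{Var}\,T\le\mathbb EQ$.

The event $\sqrt v>\sqrt Q+\sqrt\eta$ implies $\mathbb EQ-Q>\sqrt{\eta\,\mathbb EQ}$. Since $\mathrm{Var}\,Q\le\eta^2\mathbb EQ$, Chebyshev's inequality bounds its probability by $\eta\le\sqrt\eta$.

Goldstein (2010) shows that, for $v>0$, the 1-Wasserstein distance between $T-\mathbb ET$ and $N(0,v)$ is at most $v^{-1}\sum_i\mathbb E|S_i-\mathbb ES_i|^3$. This is at most $2\eta$. Hence we can couple the data with a standard Gaussian $\zeta$ so that $\mathbb E|T-\mathbb ET-\sqrt v\zeta|\le2\eta$, which is also trivially possible if $v=0$. By Markov's inequality, $T\le\sqrt v\zeta+\sqrt\eta$ except with probability $2\sqrt\eta$.

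Outside the two exceptional events, $T>\sqrt\eta$ implies $\zeta>0$ and $(T-\sqrt\eta)/(\sqrt Q+\sqrt\eta)\le\zeta$. Therefore
$$\mathbb P(P'\le x)\le3\sqrt\eta+\mathbb P\big(1-\Phi(\zeta)\le x-3\sqrt\eta\big)=x.\qquad\square$$

## C Lemmas for the NB model

In this section and in Section F, Assumptions 1–3 and (5) hold, $n$ is large, and $\gamma=0$ unless stated otherwise. The positive constants $c,C$ depend only on $M$.

The algorithm is invariant under invertible affine transformations of the $z_i$. We may thus assume $\sum_iz_i=0$ and $\sum_iz_iz_i^\top=I$, so that $1/n+\|z_i\|^2\le h$. We will use
$$n\ge1/h\ge K^{25}\log n,\qquad p\le nh,\qquad2N(K+1)\le n/(2K).$$
The $\mu_i$ and $W_i$ lie in $[c,C]$. Also $\mathrm{Var}\,V_i=1/W_i$, and each moment of $Y_i$ is bounded uniformly in $i$. Define the symmetric convex set
$$\mathcal C=\{\delta:\max_{i\le n}|z_i^\top\delta|\le K^{-6}\}.$$

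### C.1 Lemmas

**Lemma 5 (The split preserves the design).** *With probability at least $1-n^{-2}$, we have $\sum_{i\in\mathcal T}Z_iZ_i^\top\succeq\frac12Z^\top Z$.*

**Lemma 6 (Representation of the estimator).** *Fix $k$. Given the split, there are a standard Gaussian vector $\zeta_k$, determined by $(\varepsilon_i)_{i\in\mathcal F_k}$, and a $CK^4$-Lipschitz map $\bar\delta_k$ satisfying $\bar\delta_k(\sigma\zeta)=-\bar\delta_k(\zeta)$. With unconditional probability at least $1-Cn^{-2}$, fold $k$ is certified and*
$$b_k-\beta_1=\bar\delta_k(\zeta_k)\in\mathcal C.$$

**Lemma 7 (Consistency of the weights).** *Extend $w$ by zero outside $\mathcal T$, and put $w_i^0=W_ia_i^0/\sqrt{\mathcal I_n}$. Then $\max_{i\in\mathcal T}|\hat W_i-W_i|$ and $\|w-w^0\|$ are $o_p(1)$. With high probability,*
$$\max_i|\log(\hat\mu_i/\mu_i)|\le CK^{-6},\qquad a^\top\hat Wa\ge cn,\qquad\max_i(|w_i|+|w_i^0|)\le Ch^{1/4}.$$

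### C.2 Proofs of lemmas

**Proof of Lemma 5.** Put $U_i=(n^{-1/2},z_i)$, so that $\sum_iU_iU_i^\top=I$ and $\|U_i\|^2\le h$. Let $A_j=U_iU_i^\top$, where $i$ is the $j$th training unit drawn. At least $n/2$ units remain at each draw, so $\mathbb E_{j-1}A_j\preceq2I/n$ and $\sum_j\mathbb E_{j-1}A_j\preceq I/K$. Lemma 1 with $x=1/4$ gives $\sum_jA_j\preceq I/2$ with the stated probability. $\square$

**Proof of Lemma 6.** All sums over $i$ run over $\mathcal F_k$. Let $e_i$ be $\varepsilon_i$ truncated to $[-4,1]$.

*Step 1: Gaussian representation.* By (6), $\varepsilon_i$ has density $y(1+\phi y)^{-1-1/\phi}$ at $x$, where $y=\sqrt{\mu_i\mu_{i'}}\,e^x/K$. For $\phi=0$ this is read as $ye^{-y}$. The density is at least $ye^{-(1+\phi)y}$, and hence at least $c/K$ on $[-4,1]$.

Let $F_i$ be the distribution function of $\varepsilon_i$, and put $\zeta_{k,i}=\Phi^{-1}(F_i(\varepsilon_i))$. Then $\zeta_k$ is standard Gaussian, and $e$ is a $CK$-Lipschitz function of $\zeta_k$. This function commutes with $\sigma$, because $F_i=F_{i'}$.

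*Step 2: Curvature.* For a small constant $c_1$, put $\lambda=c_1K^{-3}$ and
$$\mathcal A=\Big\{e:\sum_i\mathbb 1(e_i\in[-2,-1])D_iD_i^\top\succeq\lambda I\Big\}.$$
This set is invariant under $\sigma$, because $D_{i'}=-D_i$. We claim that $\mathbb P(e\notin\mathcal A)\le2n^{-2}$.

Reveal the pairs and their values of $e$ one pair at a time. Let $A_j=\mathbb 1(e_i\in[-2,-1])D_iD_i^\top\preceq hI$, where $i$ is the first member of the $j$th pair of the fold. Suppose that $n'\ge n/2$ units remain before this pair is drawn, and let $\Sigma$ be the centered scatter matrix of their covariates. Then
$$\mathbb E_{j-1}D_iD_i^\top=\frac{\Sigma}{2(n'-1)}.$$
Always $\Sigma\preceq I$, so $\sum_j\mathbb E_{j-1}A_j\preceq I$. On the event of Lemma 5,
$$v^\top\Sigma v\ge\min_x\sum_{l\in\mathcal T}(x+v^\top z_l)^2\ge\|v\|^2/2\quad\text{for all }v.$$
Given the pair, the indicator in $A_j$ equals one with probability at least $c/K$, by Step 1. On the event of Lemma 5 we thus have $\sum_j\mathbb E_{j-1}A_j\succeq\frac{cN}{Kn}I\succeq2\lambda I$, for small enough $c_1$. Lemma 1 with $x=\lambda$ proves the claim, since $\lambda^2/h\ge cK^{19}\log n$.

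*Step 3: A Lipschitz surrogate.* Let $[u]$ denote $u$ truncated to $[-1,1]$, and define
$$f(x,u)=\rho'(x+[u])+u-[u].$$
This function is 1-Lipschitz in $x$, and continuous and nondecreasing in $u$. If $x\in[-2,-1]$, it has slope one in $u$ everywhere. Moreover, $f(e_i,u)=\rho'(\varepsilon_i+u)$ for $|u|\le1$.

For $e\in\mathcal A$, the map $\delta\mapsto\sum_iD_if(e_i,D_i^\top\delta)$ is therefore the gradient of a $\lambda$-strongly convex function. Let $\delta(e)$ be its unique zero. Substituting $D_{i'}=-D_i$ shows that $\delta(\sigma e)=-\delta(e)$.

Take $e,\tilde e\in\mathcal A$ with zeros $\delta,\tilde\delta$, and put $v=\delta-\tilde\delta$. Strong convexity and the two estimating equations give
$$\begin{aligned}\lambda\|v\|^2&\le\sum_i(D_i^\top v)\{f(e_i,D_i^\top\delta)-f(e_i,D_i^\top\tilde\delta)\}\\&=\sum_i(D_i^\top v)\{f(\tilde e_i,D_i^\top\tilde\delta)-f(e_i,D_i^\top\tilde\delta)\}\le\|v\|\,\|e-\tilde e\|.\end{aligned}$$
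The last step uses $\sum_iD_iD_i^\top\preceq\sum_iz_iz_i^\top\preceq I$.

Thus $\zeta\mapsto\delta(e(\zeta))$ is $CK^4$-Lipschitz on $\{\zeta:e(\zeta)\in\mathcal A\}$. By Kirszbraun's theorem, it has an extension $g$ to the whole space with the same Lipschitz constant; take $g=0$ if the set is empty. Put $\bar\delta_k(\zeta)=\{g(\zeta)-g(\sigma\zeta)\}/2$. This map is also a $CK^4$-Lipschitz extension, and it changes sign under $\sigma$.

*Step 4: The surrogate equals the estimator.* Since $\sigma\zeta_k$ has the same distribution as $\zeta_k$, the vector $\bar\delta_k(\zeta_k)$ has mean zero given the split. Each $z_l^\top\bar\delta_k$ is $CK^4\sqrt h$-Lipschitz. Lemma 2 and a union bound give
$$\mathbb P(\bar\delta_k(\zeta_k)\notin\mathcal C)\le2n\exp(-cK^{-20}/h)\le2n\exp(-cK^5\log n)\le n^{-2}.$$

Suppose that $e\in\mathcal A$ and $\bar\delta_k(\zeta_k)\in\mathcal C$. For $\delta$ in a neighborhood of $\bar\delta_k(\zeta_k)$, we have $|D_i^\top\delta|<1$ and $|D_i^\top(\beta_1+\delta)|<M+1<R$. In this neighborhood, (7) shows that $\Lambda_k=\Lambda_k^*$, with gradient $\sum_iD_if(e_i,D_i^\top\delta)$. Hence $\bar\delta_k(\zeta_k)$ is a strict local minimizer of the convex function $\Lambda_k$. It is therefore the unique global minimizer, and the fold is certified. $\square$

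**Proof of Lemma 7.** On the event of Lemma 6 for fold $0$,
$$\frac{\hat\mu_i}{\mu_i}=\{1+O(K^{-6})\}\frac1{2N}\sum_{l\in\mathcal F_0}V_l\quad\text{uniformly in }i.$$
The average is $1+O_p(N^{-1/2})=1+o_p(K^{-6})$, which proves the bound on $\hat\mu_i$. Since $\mathbb E[Y_i(Y_i-1)]=(1+\phi)\mu_i^2$, Chebyshev's inequality gives $\hat\phi-\phi=o_p(1)$. The claim about $\hat W_i$ follows.

For the rest of this proof, set $\hat W_i=0$ outside $\mathcal T$. Assumption 2 gives $cn\le\mathcal I_n\le Cn$ and $\|a^0\|^2\le Cn$. Over the random split, $\sum_{i\notin\mathcal T}(a_i^0)^2$ has mean at most $\|a^0\|^2/(2K)$. Therefore
$$\|(\hat W-W)a^0\|+\|(\hat W^{1/2}-W^{1/2})a^0\|=o_p(\sqrt n).\tag{8}$$
By Lemma 5, with high probability,
$$\|Z\theta\|\le C\|\hat W^{1/2}Z\theta\|\quad\text{for all }\theta.\tag{9}$$

Write $a=a^0-Z\theta$ on $\mathcal T$. The normal equations and $Z^\top Wa^0=0$ give
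$$\|\hat W^{1/2}Z\theta\|^2=\theta^\top Z^\top(\hat W-W)a^0.$$
By (8) and (9), $\|\hat W^{1/2}Z\theta\|=o_p(\sqrt n)$. Using (8) again, $a^\top\hat Wa=\mathcal I_n+o_p(n)$ and $\|\hat Wa-Wa^0\|=o_p(\sqrt n)$. Hence $\|w-w^0\|=o_p(1)$.

Finally, both $a$ and $a^0$ have the form $X-Z\theta'$ with $\|Z\theta'\|\le C\sqrt n$; for $a$ this uses (9). Their entries are thus bounded by $(Mn)^{1/4}+C\sqrt{hn}$. Dividing by $\sqrt{cn}$ and using $1/n\le h$ proves the last bound. $\square$

## D Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\delta_k^*$ be the minimizer of $\Lambda_k^*$ if there is exactly one, and let $\delta_k^*=0$ otherwise. Property 1 holds by construction.

Since $D_{i'}=-D_i$, replacing $\varepsilon$ by $\sigma\varepsilon$ turns $\Lambda_k^*(\delta)$ into $\Lambda_k^*(-\delta)$. It therefore turns $\delta_k^*$ into $-\delta_k^*$. By (6), $\sigma\varepsilon$ and $\varepsilon$ have the same distribution. This proves property 2.

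Suppose that fold $k$ is certified, and put $\hat\delta=b_k-\beta_1$. By (7), every $\delta\ne\hat\delta$ satisfies
$$\Lambda_k^*(\hat\delta)=\Lambda_k(\hat\delta)<\Lambda_k(\delta)\le\Lambda_k^*(\delta).$$
Hence $\delta_k^*=\hat\delta$, which is property 3. $\square$

**Proof of Proposition 2.** Let $\Psi(x)=\mathbb Ee^{-xG_i}$. For $t\in[0,1]$, the Poisson generating function gives $\mathbb E(1-t)^{Y_i}=\Psi(\mu_it)$. With $\delta=b_k-\beta_1$,
$$\mu_it^k_{ij}=x_{ij}(\delta),\qquad\text{where}\quad x_{ij}(\delta)=s\sqrt{\frac{\mu_i\mu_j}{\hat\mu_i\hat\mu_j}}\;e^{-\delta^\top(z_i-z_j)/2}.\tag{10}$$
The test counts are independent of the training folds, and $\sum_{i,j}(w_i-w_j)=0$. The conditional mean of $T_k$ is therefore
$$m(\delta)=-\frac1{n_0s}\sum_{i,j\in\mathcal T}(w_i-w_j)\,\Psi(x_{ij}(\delta)).\tag{11}$$
This formula defines $m$ for every $\delta$. Since $x_{ij}(-\delta)=x_{ji}(\delta)$, exchanging $i$ and $j$ gives $m(-\delta)=-m(\delta)$. $\square$

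## E Proof of Theorem 1

First let $\mathcal L\in\mathcal N\cap\mathcal K$, so that $X_i\perp\!\!\!\perp(Y_i,Z_i)$. Steps 1–4 do not use $X$. Conditionally on $(Y,Z)$ and the randomness in those steps, $(X_i)_{i\in\mathcal T}$ is thus exchangeable. If the algorithm has not aborted, then $T_1,T_1^{(1)},\dots,T_1^{(B)}$ are conditionally exchangeable, and $P^{\rm perm}\le\alpha$ has conditional probability at most $\alpha$. Hence $\mathbb P(P\le\alpha)\le\alpha$.

Now let $\mathcal L\in\mathcal M$. Condition on $(X,Z)$, the split and fold $0$. We may assume that fold $0$ is certified, $\hat\nu>0$ and $\alpha\ge2^{-K}$, since otherwise the test cannot reject.

The function $m$ in (11) is now fixed. By Propositions 1 and 2, the variables $m(\delta_1^*),\dots,m(\delta_K^*)$ are independent and symmetric about zero. They are all positive with probability at most $2^{-K}$.

Outside this event, let $k$ be the first index with $m(\delta_k^*)\le0$. Condition further on all variables attached to the training folds. These determine $k$ and whether the algorithm aborts. If it aborts, then $P=1$. Otherwise $b_k-\beta_1=\delta_k^*$, and so $\sum_i\mathbb ES_i^k\le0$.

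Each $S_i^k$ depends on the test counts only through $Y_i$, so these variables are independent. They satisfy $|S_i^k|\le\eta$, because $0\le V^k_{ij}\le1/s$ and $s\le1$. Rejection requires $P_k\le\alpha-2^{-K}$, which has conditional probability at most $\alpha-2^{-K}$ by Lemma 4. Altogether,
$$\mathbb P(P\le\alpha\mid X,Z)\le2^{-K}+(\alpha-2^{-K})=\alpha.\qquad\square$$

## F Proof of Theorem 2

Since $K\le n$, the conclusion of Lemma 6 holds for all folds simultaneously with high probability. Together with Lemma 7 and (10), it gives
$$\mu_it_{ij}^k/s=1+O(K^{-6})\quad\text{uniformly in }i,j,k.$$
In particular, the algorithm does not abort. Since $|1-(1-t)^y-ty|\le t^2y^2$ for $t\in[0,1]$ and integers $y\ge0$,
$$|V^k_{ij}-V_i|\le CK^{-6}(1+Y_i^2).\tag{12}$$
Also, $\|w\|^2\le\max_i\hat W_i\le C$ with high probability. These events depend only on the split and the training folds.

Note that $T^0=\sum_iw_i^0(V_i-1)$. It converges in distribution to $N(0,1)$ by Lyapunov's theorem and Lemma 7. The rest of the proof has four steps.

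**Step 1: The bias is negligible.** Condition on the split and fold $0$, on the event that the bounds on $\hat\mu$ and $\|w\|$ hold. Differentiating (11),
$$\nabla m(\delta)=-\frac1{2n_0}\sum_{i,j\in\mathcal T}(w_i-w_j)(z_i-z_j)\,q_{ij},\qquad q_{ij}=\frac{x_{ij}(\delta)}s\,\mathbb E\big[G_1e^{-x_{ij}(\delta)G_1}\big],$$
where the expectation is over a generic gamma variable $G_1$. For $\delta\in\mathcal C$, we have $q_{ij}=1+O(K^{-6})$.

The normal equations give $\sum_iw_i=0$ and $\sum_iw_iz_i=0$. Hence $\sum_{i,j}(w_i-w_j)(z_i-z_j)=0$, and we may replace $q_{ij}$ by $q_{ij}-1$. For every unit vector $v$,
$$\frac1{n_0}\sum_{i,j}(w_i-w_j)^2\le2\|w\|^2,\qquad\frac1{n_0}\sum_{i,j}\{v^\top(z_i-z_j)\}^2\le2.$$
By the Cauchy–Schwarz inequality, $m$ is $CK^{-6}$-Lipschitz on $\mathcal C$.

Let $\Pi$ be the Euclidean projection onto $\mathcal C$, which is odd and 1-Lipschitz. The function $\zeta\mapsto m(\Pi\bar\delta_k(\zeta))$ is $CK^{-2}$-Lipschitz. It changes sign under $\sigma$, so it has Gaussian mean zero. By Lemma 2, its second moment is at most $CK^{-4}$. Summing over $k$ and using Lemma 6 gives
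$$\max_{1\le k\le K}|m(b_k-\beta_1)|=o_p(1).\tag{13}$$

**Step 2: The $p$-value $P^{\rm sym}$.** Put $\Delta_i^k=S_i^k-w_i(V_i-1)$. By (12) and $\sum_jw_j=0$,
$$|\Delta_i^k|\le CK^{-6}(1+Y_i^2)(|w_i|+n^{-1/2}).$$
Conditionally on the training folds, it follows that $\sum_k\sum_i\mathbb E(\Delta_i^k)^2\le CK^{-11}$. For each $k$, the $\Delta_i^k$ are conditionally independent, and their means sum to $m(b_k-\beta_1)$. By (13) and Chebyshev's inequality, uniformly in $k$,
$$T_k=\sum_{i\in\mathcal T}w_i(V_i-1)+o_p(1),\qquad\sqrt{Q_k}=\Big\{\sum_{i\in\mathcal T}w_i^2(V_i-1)^2\Big\}^{1/2}+o_p(1).$$

The first sum differs from $T^0$ by
$$\sum_{i\in\mathcal T}(w_i-w_i^0)(V_i-1)-\sum_{i\notin\mathcal T}w_i^0(V_i-1).$$
Condition the first term on the training folds and the second on the split. Each then has mean zero and variance at most $C\|w-w^0\|^2=o_p(1)$.

The sum in braces has conditional mean $\sum_iw_i^2/W_i=1+o_p(1)$ and conditional variance at most $C\max_iw_i^2=o_p(1)$. Therefore
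$$\max_k|T_k-T^0|+\max_k|Q_k-1|=o_p(1).\tag{14}$$
Moreover, $\eta\le CK^6h^{1/4}\le CK^{-1/4}$ with high probability, and $2^{-K}\to0$. Hence
$$\min(P^{\rm sym},\tfrac12)=\min\{1-\Phi(T^0),\tfrac12\}+o_p(1).\tag{15}$$

**Step 3: The $p$-value $P^{\rm perm}$.** All vectors in this step are indexed by $\mathcal T$. Let $x$ be the centered treatment vector. Then $\sum_ix_i^4\le Cn$, and with high probability $\|x\|^2\ge c\,a^\top\hat Wa\ge cn$.

Let $H$ be the orthogonal projection onto the column space of $\hat W^{1/2}Z$. By (4), the permuted statistic is
$$\frac{x_\pi^\top y}{\{x_\pi^\top\hat Wx_\pi-\|H\hat W^{1/2}x_\pi\|^2\}^{1/2}},\qquad y=\hat W^{1/2}(I-H)\hat W^{1/2}r^1.$$
By (12) and the law of large numbers, $\|r^1-(V-\mathbf 1)\|^2=o_p(n)$. Since $H$ has rank at most $p$, the conditional mean of $\|H\hat W^{1/2}(V-\mathbf 1)\|^2$ given the training folds is at most $Cp=o(n)$. With $\xi_i=W_i(V_i-1)$, we conclude that $\|y-\xi\|^2=o_p(n)$.

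Lemma 3 implies $\mathbb E_\pi x_\pi x_\pi^\top\preceq CI$. Hence
$$x_\pi^\top(y-\xi)=o_p(\sqrt n),\qquad\|H\hat W^{1/2}x_\pi\|^2=O_p(p)=o_p(n).$$
Let $\bar W$ be the average of the $W_i$ over $\mathcal T$. The variance formula in Lemma 3, applied to the centered versions of $(x_i^2)$ and $(\hat W_i)$, gives $x_\pi^\top\hat Wx_\pi=\bar W\|x\|^2+o_p(n)$.

Finally, $\sum_i(\xi_i-\bar\xi)^2=n_0\bar W+o_p(n)$ and $\sum_i|\xi_i-\bar\xi|^3=O_p(n)$. By Lemma 3, the conditional distribution of $x_\pi^\top\xi/(\bar W\|x\|^2)^{1/2}$ tends to $N(0,1)$ in probability. The same therefore holds for the permuted statistic, in Kolmogorov distance. Since $B\to\infty$, (14) gives
$$P^{\rm perm}=1-\Phi(T^0)+o_p(1).$$
Together with (15), $\alpha<1/2$ and the continuous limit distribution of $T^0$, this proves (a).

**Step 4: Local power.** Let $u_i$ be the shift in the log mean, either $\gamma_nX_i$ or $\gamma_na_i^0$. In both cases, $\sum_iu_i^2=O(1)$ and $\max_i|u_i|\to0$.

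As a function of the log mean, the NB log-likelihood has first derivative $\xi_i=(Y_i-\mu_i)/(1+\phi\mu_i)$. Its second derivative is $-\mu_i(1+\phi Y_i)/(1+\phi\mu_i)^2$, which has mean $-W_i$ and bounded variance. A shift by $u$ changes the second derivative by a factor between $e^{-|u|}$ and $e^{|u|}$. Under the null, the log-likelihood ratio is thus
$$\sum_iu_i\xi_i-\tfrac12\sum_iW_iu_i^2+o_p(1).$$
Along subsequences on which $\sum_iW_iu_i^2$ converges, the linear term and $T^0$ are jointly asymptotically Gaussian. Their covariance is
$$\mathcal I_n^{-1/2}\sum_iW_ia_i^0u_i=\gamma_n\sqrt{\mathcal I_n}=\tau.$$
By Le Cam's lemmas, the alternatives are contiguous to the null, and $T^0\to N(\tau,1)$ under them. Contiguity transfers the equivalence in (a) to the alternatives, which gives the stated power.

For $u=\gamma_na^0$, the log-likelihood ratio is $\tau T^0-\tau^2/2+o_p(1)$. The optimality claim then follows from the Neyman–Pearson lemma. $\square$

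## G Proof of Theorem 3

Constants in this section may depend on $\kappa$, $\vartheta$ and $\phi$. The symbols $m,d,r$ now denote integers, with $m\to\infty$.

**Step 1: The design.** Take $m$ treated donors and $m$ control donors, each with $J=\lceil2\kappa^{-1}\log m\rceil$ replicates, so that $n=2mJ$. Consider the space of vectors that are constant within donors and have equal averages in the two arms. Let the columns of $Z$ be a basis of this space that includes the intercept.

The space is contained in the span of the donor indicators. Hence $h\le1/J$, and $h\log n\le\kappa$ for large $m$. The residual of $X$ on $Z$ is $X-\frac12$, so Assumption 2 holds for $M\ge4$. A vector of donor log means has the form $\gamma X+Z\beta$ exactly when its treated average exceeds its control average by $\gamma$.

**Step 2: Priors with matching moments.** Let $d=\lfloor(\vartheta/3)\log m\rfloor$. Place mass $2^{-d}\binom{d+1}j$ at $1+j/(d+1)$, for $j=0,\dots,d+1$. The even and odd values of $j$ define two probability measures on $[1,2]$. Their difference is a finite difference operator of order $d+1$, so they have the same moments up to order $d$.

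Label them $\nu_0,\nu_1$ so that $\Delta=\int\log u\,d(\nu_1-\nu_0)(u)\ge0$. The mean value theorem for finite differences gives
$$\Delta\ge2^{-d}(d+1)^{-(d+1)}\,d!\,2^{-(d+1)}\ge e^{-3(d+1)}\ge e^{-3}m^{-\vartheta}.$$
Since $n/m\to\infty$, we have $n^{-\vartheta}\le\Delta/4$ for large $m$.

For $\omega\in[0,1]$, put $\nu_\omega=(1-\omega)\nu_0+\omega\nu_1$. If $U\sim\nu_\omega$, then $\mathbb E\log U=\bar\ell+(\omega-\frac12)\Delta$, where $\bar\ell=\int\log u\,d\nu_{1/2}(u)$.

**Step 3: The priors are indistinguishable.** Let $\mathbb Q_\omega$ be the distribution of the $J$ counts of a donor with mean $\mu_*U$, where $U\sim\nu_\omega$ and the constant $\mu_*>0$ is chosen below.

Revealing the donor's gamma variables $G_i$ can only increase total variation distance. Given these variables, with sum $\Gamma$, the total count is sufficient for $U$ and is $\mathrm{Poisson}(\mu_*U\Gamma)$.

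Expand the Poisson probabilities $e^{-x}x^j/j!$ in powers of $x$. Summed over $j$, the absolute values of the coefficients of $x^l$ total $2^l/l!$. The terms with $l\le d$ cancel between the two priors, and their $l$th moments differ by at most $2^l$. With $A=e^{9/\vartheta}$, this gives
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\mathbb E\sum_{l>d}\frac{(4\mu_*\Gamma)^l}{l!}\le A^{-(d+1)}\big(\mathbb Ee^{4A\mu_*G_i}\big)^J.$$
Here $A^{-(d+1)}\le m^{-3}$. Choose $\mu_*$ so small that $\mathbb Ee^{4A\mu_*G_i}\le e^{\kappa/3}$. The last factor is then at most $m$ for large $m$. Since $\mathbb Q_\omega$ is affine in $\omega$,
$$\mathrm{TV}(\mathbb Q_\omega,\mathbb Q_{1/2})\le m^{-2}\quad\text{for all }\omega\in[0,1].\tag{16}$$

**Step 4: Attaining a prescribed treatment coefficient.** Fix $|\gamma|\le\Delta/4$. Put $\omega_0=\frac12+\gamma/\Delta\in[\frac14,\frac34]$ and $r=\lceil m^{0.9}\rceil$. We draw the treated means $\mu_*U_1,\dots,\mu_*U_m$ in two stages.

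First, draw $U_1,\dots,U_{m-r}$ independently from $\nu_{\omega_0}$. Their total deviation from the target is
$$\Xi=\sum_{j\le m-r}(\log U_j-\bar\ell-\gamma)=O_p(\sqrt m).$$
Second, draw the remaining $r$ values conditionally independently from $\nu_\omega$, where $\omega$ is $\omega_0-\Xi/(r\Delta)$ truncated to $[0,1]$.

Since $r\Delta/\sqrt m\to\infty$, the truncation is inactive with high probability. In that case, the total deviation in the second stage has conditional mean $-\Xi$ and conditional variance at most $r$. Therefore
$$\chi=\frac1m\sum_{j=1}^m\log U_j-\bar\ell-\gamma=O_p(\sqrt r/m).$$
Give every control donor the mean $\mu_*e^{\bar\ell+\chi}$. The average log means of the two arms now differ by exactly $\gamma$. Since $|\chi|\le1$, this defines a prior on $\beta$ supported on $\{\max_i|\beta^\top Z_i|\le M\}$, for a constant $M$.

**Step 5: Conclusion.** Given the $U_j$, replace the control means by $\mu_*e^{\bar\ell}$. The Kullback–Leibler divergence caused by this change is at most $CmJ\chi^2=O_p(Jr/m)=o_p(1)$. By Pinsker's inequality and bounded convergence, the mixture distribution of the data changes by $o(1)$ in total variation.

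After this replacement, the control counts have a fixed distribution and are independent of the treated counts. Apply (16) to the second-stage donors, conditionally on the first stage, and then to the first-stage donors. This shows that the treated counts are within total variation distance $1/m$ of $\mathbb Q_{1/2}^{\otimes m}$.

Thus, uniformly over $|\gamma|\le\Delta/4$, the mixture distribution of the data is within $o(1)$ of a distribution that does not depend on $\gamma$. The average rejection probabilities of any test under the priors for $\gamma_n$ and for $0$ therefore differ by $o(1)$. The first average is at least the infimum in Theorem 3, and the second is at most the supremum. $\square$
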